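# Dimension-free time complexity of master-worker methods for large strongly convex sums on grids

Claude

*Autonomous unpublished manuscript*

**Abstract**

A master minimizes the average of $N$ smooth strongly convex functions, placed at random on $N$ workers. The workers return function values and gradients, with delays that grow with their distance from the master. We ask how much time any choice of samples, feedback rule and search directions can save, in the worst case over all dimensions. Let $\kappa\ge64$ be the condition number of the components, let $\varepsilon\le e^{-16}$ be the expected relative error, and suppose that $N\ge\kappa\ln(1/\varepsilon)$. We determine the optimal time up to a constant factor on grids of any fixed dimension $d\ge2$, and up to logarithmic factors for arbitrary delays. On the planar grid with $N\le\kappa^{3/2}\ln(1/\varepsilon)$ it is $\Theta(\kappa^{3/4}\ln^{3/2}(1/\varepsilon))$. The lower bound covers all randomized methods in this model and uses quadratics of exponentially large dimension. It is attained by an accelerated method whose sample sizes rise and fall according to a schedule fixed in advance.

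**Key words:** Variable sample methods; Lower bounds; Delays; Variance reduction; Feedback.

## 1 Introduction

The subject of this paper is the problem

$$\min_{x\in\mathbb R^n} f(x):=\frac1N\sum_{i=1}^N f_i(x),\tag{1}$$

where every $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. Each component is stored by one worker, and a master learns about it by requesting values and gradients. For a target relative error $\varepsilon$ we write

$$\kappa=L/\mu,\qquad \Lambda=\ln(1/\varepsilon),\qquad K=\sqrt\kappa\,\Lambda,\qquad \rho=\frac{N}{\kappa\Lambda}.$$

Thus $K$ is, up to a constant, the iteration count of the accelerated gradient method [12].

Bajović, Jakovetić, Krejić and Krklec Jerinkić [3] propose a line search framework for this architecture. Their master raises or lowers the probability that a worker is active, according to the observed progress. They prove stationarity results and state a linear rate in the strongly convex case. Their model has no delays. They close by asking about networks, such as a two dimensional grid, in which a reply is delayed according to the number of hops. On such a network the nearby workers form a random sample that can be consulted quickly. We determine how much this is worth.

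Running the accelerated method with all workers takes time of order $K$ times the diameter. Scaman et al. [13] show that this product is optimal when the components are placed adversarially and $\kappa$ is the condition number of the sum. Tyurin and Richtárik [15] obtain nearly optimal times on networks, including meshes, for stochastic oracles of bounded variance. For randomly partitioned finite sums with $s$ components per machine, Lee et al. [9] give upper and lower bounds of order $K/\sqrt s$ communication rounds, up to logarithms, for a restricted class of methods. Statistical preconditioning [6] and the sample reuse framework of Jin et al. [7] also save full gradients by consulting one sample repeatedly. In [7], about $s$ distinct components and $\sqrt{\kappa/s}$ full gradients suffice, up to logarithms of the problem parameters.

The $s$-th nearest worker on a planar grid is about $\sqrt s$ hops away. The scaling $K/\sqrt s$ therefore suggests a time of order $K$, apart from a few passes over the whole network. We show that no such bound holds uniformly in the dimension $n$. Assume $\kappa\ge64$, $\Lambda\ge16$ and $N\ge\kappa\Lambda$. On a grid of fixed dimension $d\ge2$ with random placement, the optimal time in the worst case over $n$ is

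$$\Theta\left(K^{1+1/d}+N^{1/d}\Big(1+\frac{\Lambda}{1+\ln\rho}\Big)\right).\tag{2}$$

The first term is $K$ times the delay of the $K$-th nearest worker. For $d=2$, fixed $\varepsilon$ and $N$ of order $\kappa$, the optimal time has order $\kappa^{3/4}$, whereas the full-sample accelerated method takes time of order $\kappa$. The lower bound allows every feedback rule, line search and quasi-Newton update, as well as asynchronous requests to individual workers. It requires exponentially large $n$, so it does not conflict with bounds that contain powers of $\ln n$.

The closest lower bound is that of [9]. Ours rests on a different construction, in which the eigenspaces are indexed by subsets of workers. The nearby workers see no excess curvature on a very small part of the problem, and fast convergence on the remainder would amplify the error there. The proof adapts three known tools: the reduction of adaptive methods to Krylov methods by random rotation [5, 11], symmetrization [10], and dual polynomials supported on squares, with their exponential decay [4, 14].

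The matching method uses a nested variance-reduced estimator as in [2, 8, 16], and it applies the negative momentum of [1] at every dyadic scale. The additional ingredient is a damping term at each scale, which permits samples small enough to attain (2).

**Paper organization.** Section 2 defines the model and the method. Section 3 proves lower and upper bounds for arbitrary delays. Section 4 compares them and derives (2), and Section 5 lists what remains open.

## 2 Model and algorithm

We use the strong convexity assumption of [3]. As there, no similarity between the components is required.

**A 1.** *Every $f_i$ is twice continuously differentiable and satisfies $\mu I\preceq\nabla^2f_i(x)\preceq LI$ on $\mathbb R^n$, where $\mu>0$.*

Let $x^*$ be the minimizer of $f$, and put $F(x)=f(x)-f(x^*)$.

Worker $j$ holds $f_{\pi(j)}$, where $\pi$ is a uniformly random permutation. The round-trip delays are integers $1\le\tau_1\le\dots\le\tau_N$. For real $r>0$ we set $\tau(r)=\tau_{\min\{N,\lceil r\rceil\}}$.

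Fix any integer $W\ge2$. At each time $t=0,1,\dots$ the master may send up to $W$ points to each worker. Worker $j$ returns the value and gradient of its component at these points, and the replies arrive at time $t+\tau_j$. Workers do not choose evaluation points themselves.

A *method* chooses its requests, and its output $\hat x$ at time $T$, as measurable functions of a random seed and of the replies received so far. It knows $N,\mu,L,\varepsilon$ and the delays, and its computations take no time. We let $T^*$ be the least $T$ such that, for every dimension $n$, some method guarantees

$$E\,F(\hat x)\le\varepsilon F(0)\tag{3}$$

on all problems satisfying A1. The expectation is over the placement and the seed. None of our bounds on $T^*$ depends on $W$.

The lower bound is proved in the following parameter range.

**C 1.** *We have $\kappa\ge64$, $\Lambda\ge16$ and $N\ge\kappa\Lambda$.*

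We now describe the method. It runs $P=\lceil\log_2(1/\varepsilon)\rceil$ epochs of $M=2^h$ steps, where $h=\lceil\log_2(24\sqrt\kappa)\rceil$. It computes a full gradient once every $q$ epochs, where $q\ge1$ is an integer parameter. Set

$$\delta_\ell=\frac1{(\ell+1)(\ell+2)},\qquad B_\ell=\frac{4^\ell}{\delta_\ell^3},\qquad\theta=\frac1{\sqrt\kappa},\qquad\gamma=\frac1{4L\theta}.$$

Notice that $\sum_{\ell\ge0}\delta_\ell=1$.

For $1\le k<M$, let $2^{v(k)}$ be the largest power of two dividing $k$, and put $k^-=k-2^{v(k)}$. Put $v(0)=h$. We call $v(k)$ the *level* of step $k$. This step uses a sample $\mathcal N_k$, which is a list of workers with repetitions allowed. Its length is $B_{v(k)}$ for $k\ge1$ and $2^qB_h$ for $k=0$. The average of the corresponding components is denoted by $f_{\mathcal N_k}$.

The samples of all epochs are chosen beforehand, so that the frequent ones lie near the master. A similar conversion of a random permutation into independent samples appears in [9, Lemma 1].

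**ALGORITHM 1.** *Choosing the samples*

- **S1** Arrange the $PM$ samples in order of nondecreasing level, and number their entries consecutively.
- **S2** Draw independent uniform labels from $\{1,\dots,N\}$, one for each entry.
- **S3** Rename the distinct labels $1,2,\dots$ in order of first appearance. Assign to each entry the worker whose number is its new label.

A *block of level* $\ell\in\{0,\dots,h\}$ is a subset of $\{0,\dots,M-1\}$ of the form $\{r2^\ell,\dots,(r+1)2^\ell-1\}$ with $r$ an integer. Define

$$c_{ik}=1+\sum_{\ell=0}^h\delta_\ell\,\mathbf 1\{i\text{ and }k\text{ lie in the same block of level }\ell\}\in[1,2].$$

**ALGORITHM 2.** *One epoch*

- **S0** Inputs: a point $y_0$, an anchor $u$, and $\nabla f(u)$.
- **S1** Set $g_0=\nabla f(u)+\nabla f_{\mathcal N_0}(y_0)-\nabla f_{\mathcal N_0}(u)$.
- **S2** For $k=1,\dots,M-1$, set
$$x_k=y_{k-1}-\frac1Lg_{k-1},\qquad z_k=y_0-\gamma\sum_{i<k}c_{ik}g_i,$$
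$$y_k=\frac{x_k+\theta z_k+\sum_{\ell=0}^{v(k)}\delta_\ell\,y_{k-2^\ell}}{1+\theta+\sum_{\ell=0}^{v(k)}\delta_\ell},$$
$$g_k=g_{k^-}+\nabla f_{\mathcal N_k}(y_k)-\nabla f_{\mathcal N_k}(y_{k^-}).$$
- **S3** Return $\bar y=\frac1M\sum_{k=0}^{M-1}y_k$.

**ALGORITHM 3.** *The complete method*

- **S1** Choose the samples by Algorithm 1 and set $y=0$.
- **S2** For $p=0,\dots,P-1$, do the following. If $q$ divides $p$, set $u=y$ and collect $\nabla f(u)$ from all workers. Then replace $y$ by the output of Algorithm 2 with $y_0=y$ and the samples of epoch $p$.
- **S3** Output $\hat x=y$.

Each step of Algorithm 2 sends two points to the workers in its sample and needs only one weighted sum of their replies.

## 3 Complexity analysis

Throughout this section the delays are arbitrary.

### 3.1 Lower bound

**Theorem 3.1.** *Let C1 hold. For every real $r$ with $K/32\le r\le\kappa\Lambda/256$,*

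$$T^*\ge2^{-13}\,\frac{K^2}{r}\,\tau(r).\tag{4}$$

*In particular, $T^*\ge K\tau(K/32)/256$. Moreover,*

$$T^*\ge\max\left\{\tau_N,\ \frac{\Lambda\,\tau(N/4)}{40(1+\ln\rho)}\right\}.\tag{5}$$

*Both bounds hold already for quadratic components.*

We first reduce the problem to polynomial approximation on $\{0,1\}^N$, then bound the approximation error by duality, and finally construct the dual weights. Write $|\xi|=\sum_i\xi_i$ and

$$a=\frac N{\kappa-1},\qquad\lambda(m)=\mu+(L-\mu)\frac mN=\mu\,\frac{a+m}a.$$

A probability distribution $\nu$ on $\{0,\dots,N\}$ defines the weights $\omega(\xi)=\nu(|\xi|)/\binom N{|\xi|}$ on $\{0,1\}^N$. Given an integer $0\le s<N$, let $V_R$ be the span of the monomials $\prod_{i\in X}\xi_i$ in which $X$ has at most $R$ elements larger than $s$. Put

$$\mathcal E(\nu,s,R)=\min_{\varphi\in V_R}\sum_\xi\omega(\xi)\big(1-\lambda(|\xi|)\varphi(\xi)\big)^2.$$

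**Lemma 3.2.** *Let $T<(R+1)\tau_{s+1}$ and $n=2\cdot4^N(WNT+1)$. For every method in dimension $n$ that stops at time $T$, there is a quadratic problem satisfying A1 with $F(0)=1$ and $E\,F(\hat x)\ge\frac12\mathcal E(\nu,s,R)$.*

*Proof.* Let $Q=WNT+1$ and $n_0=2^{N+1}Q$. Split $\mathbb R^n$ into $2^N$ orthogonal summands of dimension $n_0$, indexed by $\xi\in\{0,1\}^N$. Fix a unit vector $\mathbf e_\xi$ in each summand. Let $A_i$ act on summand $\xi$ as multiplication by $\mu+(L-\mu)\xi_i$. Define

$$b=\sum_\xi\sqrt{2\lambda(|\xi|)\omega(\xi)}\;\mathbf e_\xi,\qquad f_i(x)=\tfrac12x^TUA_iU^Tx-(Ub)^Tx,$$

where $U$ is a Haar-distributed orthogonal matrix. Then A1 holds and $F(0)=\sum_\xi\omega(\xi)=1$. For a function $\varphi$ on $\{0,1\}^N$, let $\varphi b$ be obtained by multiplying the $\xi$-part of $b$ by $\varphi(\xi)$. Then

$$F(U(\varphi b))=\sum_\xi\omega(\xi)\big(1-\lambda(|\xi|)\varphi(\xi)\big)^2.\tag{6}$$

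Fix the seed and the placement. Since $\omega$ is invariant under permutations, we may take the placement to be the identity. We regard the output as a last request, so there are at most $Q$ requests.

We generate $U$ gradually, maintaining a subspace $S$ on which it has been revealed. Initially $S=\operatorname{span}\{b\}$. Given the revealed data, $U$ maps $S^\perp$ to $(US)^\perp$ by a uniformly random isometry. This property persists when we reveal the image or the preimage of one more vector determined by those data. At each time we process first the arriving replies and then the new requests.

* A requested point $x$ is determined by the revealed data. Suppose its component $x'$ orthogonal to $US$ is nonzero. Then $U^Tx'/\|x'\|$ is uniform on the unit sphere of $S^\perp$. We generate it as the normalized projection onto $S^\perp$ of a new standard Gaussian vector, and add it to $S$. In either case we now have $U^Tx\in S$.
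* When the reply of worker $i$ at $x$ arrives, we add $A_iU^Tx$ to $S$ and reveal its image. The returned value and gradient are then determined by the revealed data.

Draw the $Q$ independent Gaussian vectors in advance. Let $\mathcal G_\xi$ be the span of their $\xi$-parts, and let $\mathcal G=\bigoplus_\xi\mathcal G_\xi$. This space is invariant under every $A_i$. We claim that throughout time $t$,

$$S\subset V_{\lfloor t/\tau_{s+1}\rfloor}\,b+\mathcal G.$$

Indeed, a request adds a vector from $S+\mathcal G$. A reply from a worker $i\le s$ preserves the inclusion, because multiplication by $\xi_i$ preserves every $V_R$. A reply from a worker $i>s$ raises the index of $V$ by at most one, and it concerns a request made at least $\tau_{s+1}$ time units earlier. The claim follows by induction.

Hence $U^T\hat x\in\varphi b+\mathcal G$ for some $\varphi\in V_R$. Let $\sigma_\xi$ be the squared norm of the projection of $\mathbf e_\xi$ onto $\mathcal G_\xi$. The squared distance from $c\,\mathbf e_\xi$ to $\mathcal G_\xi$ is $c^2(1-\sigma_\xi)$. Applying this in each summand and using (6), we obtain

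$$F(\hat x)\ge\Big(1-\sum_\xi\sigma_\xi\Big)\mathcal E(\nu,s,R).$$

Each $\mathcal G_\xi$ is a uniformly random $Q$-dimensional subspace of its summand, so $E\sum_\xi\sigma_\xi=2^NQ/n_0=1/2$. Average over the seed and the placement, and choose a matrix $U$ for which the expected error is at least its mean. ∎

**Lemma 3.3.** *Let $s\le N/4$. Let $\Psi\neq0$ be a real function on the integers of $[0,N/4]$ with $\sum_m\Psi(m)m^i=0$ for $i=0,\dots,R$. Put*

$$C=\sum_m\Psi(m)\frac a{a+m},\qquad Z=\sum_m|\Psi(m)|e^{sm/N}.$$

*If $\frac12(C/Z)^2>\varepsilon$, then $T^*\ge(R+1)\tau_{s+1}$.*

*Proof.* Take $\nu(m)=|\Psi(m)|e^{sm/N}/Z$. By Lemma 3.2, it suffices to show that $\mathcal E(\nu,s,R)\ge(C/Z)^2$.

Let $\varphi\in V_R$ attain the minimum. We keep only the terms with $\xi_1=\dots=\xi_s=0$. Among the vectors with $|\xi|=m\le N/4$, these form the fraction

$$\prod_{i=0}^{m-1}\Big(1-\frac s{N-i}\Big)\ge e^{-2sm/N}.$$

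Here we used $s/(N-i)\le4s/(3N)\le1/3$ and $1-x\ge e^{-3x/2}$ on $[0,1/3]$.

On these vectors a monomial containing one of $\xi_1,\dots,\xi_s$ vanishes. A monomial in $i$ of the other variables has average $\binom mi/\binom{N-s}i$. So the average of $\varphi$ is a polynomial $\bar\varphi(m)$ of degree at most $R$. Put $p=1-\lambda\bar\varphi$. Two applications of Jensen's inequality give

$$\mathcal E(\nu,s,R)\ge\sum_m\nu(m)e^{-2sm/N}p(m)^2\ge\frac1{Z^2}\Big(\sum_m|\Psi(m)|\,|p(m)|\Big)^2.$$

Finally,

$$\sum_m\Psi(m)\frac a{a+m}\,p(m)=C-\mu\sum_m\Psi(m)\bar\varphi(m)=C,$$

and therefore $\sum_m|\Psi(m)||p(m)|\ge|C|$. ∎

The factor $e^{sm/N}$ in $Z$ is the price of leaving the $s$ nearest workers unrestricted. The next lemma supplies weights that decay fast enough to offset it. It is a variant of the construction in [14].

**Lemma 3.4.** *For every integer $J\ge1$ there is a polynomial $\chi(y)=\sum_m\psi(m)y^m$ of degree at most $1+J^2$ such that:*

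1. *$\chi$ has a zero of order at least $J+1$ at $y=1$;*
2. *$\sum_m|\psi(m)|e^{m/(2J)}\le21$;*
3. *$\chi(e^{-u})\ge0$ for $u\ge0$, and $\chi(e^{-u})\ge3/4$ for $u\ge4$.*

*Proof.* Let $\mathcal L_0,\dots,\mathcal L_J$ be the Lagrange basis for the nodes $m_j=1+j^2$, $0\le j\le J$. Set $\psi(0)=1$, $\psi(m_j)=-\mathcal L_j(0)$, and $\psi=0$ elsewhere. For any function $\phi$, the sum $\sum_m\psi(m)\phi(m)$ is its interpolation error at $0$. This error vanishes for polynomials of degree at most $J$, which proves the first property.

Let $\Pi=\prod_{i=1}^J(1+i^{-2})$, so that $\Pi\le\sinh(\pi)/\pi$ and $|\mathcal L_0(0)|=\Pi$. For $j\ge1$ we have $\prod_{0\le i\le J,\,i\ne j}|i^2-j^2|=(J-j)!(J+j)!/2$. Hence

$$|\mathcal L_j(0)|=\frac{2\Pi}{1+j^2}\prod_{i=1}^j\Big(1-\frac j{J+i}\Big)\le\frac{2\Pi}{1+j^2}\,e^{-j^2/(2J)}.$$

Since $1+2\sum_{j\ge1}(1+j^2)^{-1}=\pi\coth\pi$, it follows that

$$\sum_{j=0}^J|\mathcal L_j(0)|e^{j^2/(2J)}\le\cosh\pi<12.$$

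The sum in the second property is thus at most $1+12\sqrt e<21$. Also $\chi(e^{-u})\ge1-12e^{-u}\ge3/4$ for $u\ge4$.

Finally, the interpolation remainder formula for $x\mapsto e^{-ux}$ gives, for some $x_u\ge0$,

$$\chi(e^{-u})=\frac{(-u)^{J+1}e^{-ux_u}}{(J+1)!}\prod_{j=0}^J(-m_j)\ge0.\qquad∎$$

*Proof of Theorem 3.1.* By C1 we have $\Lambda\le a\le2N/\kappa$. To prove (4), set

$$J=\Big\lfloor\frac{\kappa\Lambda}{256r}\Big\rfloor,\qquad s=\lfloor r\rfloor,\qquad t=\Big\lfloor\frac\Lambda{16}\Big\rfloor,\qquad\eta=\Big\lceil\frac at\Big\rceil.$$

Then $1\le J\le\sqrt\kappa/8$, $s\le N/4$, $t\ge\Lambda/32$ and $t\eta\le2a\le4N/\kappa$.

Let $\Psi(m)$ be the coefficient of $y^m$ in $\chi(y^\eta)^t$. This polynomial has degree at most $t\eta(1+J^2)\le N/8$, and it has a zero of order at least $t(J+1)$ at $1$. So $\Psi$ satisfies the support and moment conditions of Lemma 3.3 with $R+1=t(J+1)$.

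We have $\eta\le128N/(\kappa\Lambda)$ and $s\le\kappa\Lambda/(256J)$, so $s\eta/N\le1/(2J)$. Consequently,

$$Z\le\Big(\sum_m|\psi(m)|e^{s\eta m/N}\Big)^t\le21^t.$$

On the other hand,

$$C=\int_0^\infty ae^{-au}\chi(e^{-\eta u})^t\,du\ge(3/4)^te^{-4a/\eta}\ge(3/4)^te^{-4t}.$$

Thus $\frac12(C/Z)^2\ge\frac12(28e^4)^{-2t}>e^{-16t}\ge\varepsilon$. Lemma 3.3 gives $T^*\ge t(J+1)\tau_{s+1}$. This implies (4), because $t(J+1)\ge2^{-13}K^2/r$ and $\tau_{s+1}\ge\tau(r)$.

Next we show that $T^*\ge\tau_N$. Suppose a method satisfies (3) at a time $T<\tau_N$, and consider $f_i(x)=\mu x^2/2-b_ix$ on $\mathbb R$. If $\sum_ib_i=0$, then (3) forces $\hat x=0$ almost surely under every placement. Under a given placement, any problem of this family can be turned into one with zero sum by changing only the component of worker $N$. The master never hears from this worker. So it outputs $0$ almost surely on every such problem, which contradicts (3).

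For the remaining bound, put $Y=1+\ln\rho$ and $t=\lfloor\Lambda/(20Y)\rfloor$. Suppose first that $t\ge1$. Take $s=\lfloor N/4\rfloor$, $R=t-1$ and $\Psi(m)=(-1)^m\binom tm$. Since $t\le\min\{a,N/4\}$, these are admissible in Lemma 3.3, and

$$C=\frac{t!}{(a+1)\cdots(a+t)}\ge\Big(\frac t{2ea}\Big)^t,\qquad Z\le(1+e^{1/4})^t.$$

Using $a\le2\rho\Lambda$, we get $C/Z\ge(t/(26\rho\Lambda))^t$. The function $t\ln(26\rho\Lambda/t)$ is increasing on $(0,\Lambda]$, so

$$2\ln\frac ZC\le\frac\Lambda{10Y}\ln(520\rho Y)\le0.7\Lambda.$$

Since $\frac12e^{-0.7\Lambda}>\varepsilon$, Lemma 3.3 yields $T^*\ge t\,\tau(N/4)$. Together with $T^*\ge\tau_N$, this shows that $T^*\ge\max\{1,t\}\tau(N/4)$, also when $t=0$. As $\max\{1,t\}\ge\Lambda/(40Y)$, inequality (5) follows. ∎

**Remark.** The proof of (4) treats each placement separately. The bound therefore also holds for any fixed placement known to the master.

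### 3.2 Upper bound

Put $s_\ell=PM2^\ell/\delta_\ell^3$ for $0\le\ell\le h$.

**Theorem 3.5.** *Let A1 hold and let $0<\varepsilon<1$. For all $N$, $n$ and $q$, Algorithm 3 satisfies (3) and stops by time*

$$\Big\lceil\frac Pq\Big\rceil\tau_N+P\,\tau(2^{q+1}s_h)+\sum_{\ell=0}^{h-1}\frac{PM}{2^{\ell+1}}\,\tau(s_\ell).\tag{7}$$

We begin with the distribution of the samples. Condition on which of the labels drawn in Algorithm 1 coincide. The distinct labels, in order of first appearance, then form a uniformly random arrangement, and so do $\pi(1),\pi(2),\dots$. Hence the component indices of all sample entries are independent and uniform on $\{1,\dots,N\}$. The full gradient does not depend on $\pi$. We may therefore analyze the iterates as if each step drew a new independent sample with replacement.

**Lemma 3.6.** *Given its inputs, Algorithm 2 with independent uniform samples satisfies*

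$$E\,F(\bar y)\le\frac14F(y_0)+\frac{2^{-q}}{24}\big(F(y_0)+F(u)\big).$$

*Proof.* Sums run from $0$ to $M-1$ unless indicated otherwise. Set $z_0=y_0$ and $x_M=y_{M-1}-g_{M-1}/L$. Write

$$D(x,y)=f(x)-f(y)-\nabla f(y)^T(x-y)\ge0,\qquad D_k=D(y_{k^-},y_k).$$

Let $e_k=g_k-\nabla f(y_k)$, $\zeta_0=e_0$, and $\zeta_k=e_k-e_{k^-}$ for $k\ge1$. Let $I_j=\{j,\dots,j+2^{v(j)}-1\}$, which is a block of level $v(j)$. Passing from $k$ to $k^-$ deletes the lowest nonzero binary digit. Therefore

$$e_k=\sum_{j:\,k\in I_j}\zeta_j.\tag{8}$$

Given the samples before step $j$, the vector $\zeta_j$ has mean zero. The standard inequality for smooth convex functions [12, Theorem 2.1.5], averaged over the components, reads

$$\frac1N\sum_{i=1}^N\|\nabla f_i(x)-\nabla f_i(y)\|^2\le2L\,D(x,y).$$

We use it directly for $j\ge1$, and after inserting $\nabla f_i(x^*)$ for $j=0$. This gives

$$E\|\zeta_j\|^2\le\frac{2L\,ED_j}{B_{v(j)}}\quad(j\ge1),\qquad E\|\zeta_0\|^2\le\frac{4L(F(y_0)+F(u))}{2^qB_h}.\tag{9}$$

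*Step 1: a telescoping inequality.* For $k\ge1$, the definition of $y_k$ can be written as

$$(y_k-x_k)+\sum_{\ell=0}^{v(k)}\delta_\ell(y_k-y_{k-2^\ell})+\theta(y_k-x^*)=\theta(z_k-x^*).$$

Multiply by $\nabla f(y_k)^T$ and use $\nabla f(y)^T(y-x)=F(y)-F(x)+D(x,y)$. Keeping only one of the terms $D$, we obtain

$$F(y_k)-F(x_k)+\sum_{\ell=0}^{v(k)}\delta_\ell\big(F(y_k)-F(y_{k-2^\ell})\big)+\delta_{v(k)}D_k+\theta F(y_k)\le\theta\nabla f(y_k)^T(z_k-x^*).$$

Sum over $k\ge1$ and add $\theta F(y_0)\le\theta\nabla f(y_0)^T(z_0-x^*)$. For each $\ell$, the differences $F(y_k)-F(y_{k-2^\ell})$ telescope to at least $-F(y_0)$. Smoothness gives

$$F(y_k)-F(x_{k+1})\ge\frac{\|g_k\|^2}{2L}-\frac{e_k^Tg_k}L\ge\frac{\|g_k\|^2}{4L}-\frac{\|e_k\|^2}L.$$

Since $F(x_M)\ge0$, we conclude that

$$\theta\sum_kF(y_k)+\sum_k\frac{\|g_k\|^2}{4L}+\sum_{k\ge1}\delta_{v(k)}D_k\le2F(y_0)+\sum_k\frac{\|e_k\|^2}L+\theta\sum_k(g_k-e_k)^T(z_k-x^*).\tag{10}$$

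*Step 2: the damping term.* For a block $X$ let $G_X=\sum_{k\in X}g_k$. Put $G=\sum_kg_k$ and

$$H=\sum_{\ell=0}^h\delta_\ell\sum_{X\text{ of level }\ell}\|G_X\|^2.$$

The definition of $c_{ik}$ gives

$$2\sum_{i<k}c_{ik}g_i^Tg_k=\|G\|^2+H-\Big(1+\sum_{\ell=0}^h\delta_\ell\Big)\sum_k\|g_k\|^2.$$

Also $G^T(y_0-x^*)-\frac\gamma2\|G\|^2\le\|y_0-x^*\|^2/(2\gamma)$. Hence

$$\sum_kg_k^T(z_k-x^*)\le\frac{\|y_0-x^*\|^2}{2\gamma}-\frac\gamma2H+\gamma\sum_k\|g_k\|^2.\tag{11}$$

*Step 3: the errors.* For $k\in I_j$, the vector $x^*-y_0+\gamma\sum_{i<j}c_{ik}g_i$ is determined before step $j$. By (8),

$$-E\sum_ke_k^T(z_k-x^*)=\gamma\sum_jE\,\zeta_j^Tw_j,\qquad w_j=\sum_{i,k\in I_j,\ i<k}c_{ik}g_i.$$

Fix $j$ and let $\ell=v(j)$. Group the pairs $i<k$ in $I_j$ according to the smallest block containing both. If this block has level $r+1$, then $i$ lies in its left half $X$, $k$ lies in its right half, and $c_{ik}$ depends only on $r$. The group therefore contributes $2^rG_X$ times a number in $[1,2]$. For each $r<\ell$ there are $2^{\ell-r-1}$ such groups.

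Let $H_j$ be the part of $H$ coming from blocks contained in $I_j$. The Cauchy–Schwarz inequality gives

$$\|w_j\|^2\le H_j\sum_{r<\ell}\frac{2^{\ell-r-1}\,4^{r+1}}{\delta_r}\le\frac{2\cdot4^\ell}{\delta_\ell}H_j,$$

and thus

$$\zeta_j^Tw_j\le\frac{\delta_\ell}2H_j+\frac{4^\ell}{\delta_\ell^2}\|\zeta_j\|^2.$$

The blocks $I_j$ of a given level are disjoint, so $\sum_j\delta_{v(j)}H_j\le H$. Consequently,

$$-E\sum_ke_k^T(z_k-x^*)\le\frac\gamma2EH+\gamma\sum_j\frac{4^{v(j)}}{\delta_{v(j)}^2}E\|\zeta_j\|^2.\tag{12}$$

*Step 4: conclusion.* The $\zeta_j$ are martingale differences, so (8) gives $E\sum_k\|e_k\|^2=\sum_j2^{v(j)}E\|\zeta_j\|^2$. Insert this identity, (11) and (12) into the expectation of (10). The terms with $H$ cancel. Since $\theta\gamma=1/(4L)$, the terms with $\|g_k\|^2$ cancel as well. Moreover,

$$2^\ell+\frac{4^\ell}{4\delta_\ell^2}\le\frac{\delta_\ell B_\ell}2,\qquad\frac\theta{2\gamma}\|y_0-x^*\|^2=2\mu\|y_0-x^*\|^2\le4F(y_0).$$

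We arrive at

$$\theta\sum_kEF(y_k)+\sum_{k\ge1}\delta_{v(k)}ED_k\le6F(y_0)+\sum_j\frac{\delta_{v(j)}B_{v(j)}}{2L}E\|\zeta_j\|^2.$$

By (9), the terms with $j\ge1$ are absorbed by the left side, and the term with $j=0$ is at most $2^{-q}(F(y_0)+F(u))$. Convexity and $\theta M\ge24$ complete the proof. ∎

*Proof of Theorem 3.5.* Condition on the history up to the choice of an anchor $u$. Let $\Phi_t$ be the expected value of $F(y)$ after $t$ further epochs, so that $\Phi_0=F(u)$. If $t<q$ and $\Phi_t\le2^{-t}\Phi_0$, then Lemma 3.6 gives

$$\Phi_{t+1}\le\Big(\frac14+\frac1{12}\Big)2^{-t}\Phi_0\le2^{-t-1}\Phi_0.$$

Applying this to the successive anchors, we obtain $EF(\hat x)\le2^{-P}F(0)\le\varepsilon F(0)$.

It remains to count time. Entry number $t$ in Algorithm 1 is assigned to one of the $t$ nearest workers. There are $PM/2^{\ell+1}$ steps of level $\ell<h$. The samples of levels up to $\ell$ have

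$$\sum_{r=0}^{\ell}\frac{PM}{2^{r+1}}B_r\le s_\ell$$

entries in total, so each such step takes time at most $\tau(s_\ell)$. The $P$ steps of level $h$ add $2^qs_h$ entries, so each takes time at most $\tau(2^{q+1}s_h)$. Finally, there are $\lceil P/q\rceil$ full gradients. This proves (7). ∎

## 4 Consequences for networks

The two bounds agree up to a constant when the delays grow like a power smaller than one.

**A 2.** *There are constants $c_0\ge1$ and $0<\alpha\le\beta<1$ such that, for $1\le i\le j\le N$,*

$$c_0^{-1}(j/i)^\alpha\le\tau_j/\tau_i\le c_0(j/i)^\beta.$$

**Theorem 4.1.** *Let C1 hold.*

*(i) Under A2,*

$$T^*=\Theta\left(K\tau(K)+\Big(1+\frac\Lambda{1+\ln\rho}\Big)\tau_N\right),$$

*with constants depending only on $c_0,\alpha,\beta$. Algorithm 3 attains this order with $q=1+\lfloor\frac12\log_2\rho\rfloor$.*

*(ii) For arbitrary delays, Algorithm 3 with $q=1$ takes time $O\big((T^*+\Lambda\tau_N)\ln^7\kappa\big)$. In particular, it is optimal up to a factor $O(\Lambda\ln^7\kappa)$.*

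*Proof.* We have $P\le2\Lambda$, $K\le PM\le96K$ and $h=O(\ln\kappa)$.

(i) Assumption A2 implies

$$\tau(r')\le2c_0(r'/r)^\beta\tau(r)\quad(1\le r\le r'),\qquad\tau(r)\le2c_0(r/N)^\alpha\tau_N\quad(1\le r\le N).\tag{13}$$

The lower bound follows from Theorem 3.1 and the first inequality in (13).

For the upper bound we estimate the three terms of (7). The first has the required order because $q=\Theta(1+\ln\rho)$. The third is at most

$$O(K\tau(K))\sum_{\ell\ge0}2^{-(1-\beta)\ell}\delta_\ell^{-3\beta}=O(K\tau(K)).$$

The second is $O(\Lambda\,\tau(r))$ with $r=\kappa\Lambda h^6\sqrt\rho$. If $h^6\le\rho^{1/4}$, then $r\le N\rho^{-1/4}$. By (13), the term is then

$$O(\Lambda\tau_N\rho^{-\alpha/4})=O\big(\Lambda\tau_N/(1+\ln\rho)\big).$$

Otherwise $r\le K\sqrt\kappa\,h^{18}$, and the term is $O(\Lambda(\sqrt\kappa\,h^{18})^\beta\tau(K))$. Since $\beta<1$, this is $O(K\tau(K))$.

(ii) The first two terms of (7) are $O(\Lambda\tau_N)$. The summand of level $\ell$ is $O(\delta_\ell^{-3})\,K^2\tau(s_\ell)/s_\ell$, and $s_\ell\ge K$. If $s_\ell\le\kappa\Lambda/256$, then (4) gives $K^2\tau(s_\ell)/s_\ell\le2^{13}T^*$. Otherwise this quantity is at most $256\Lambda\tau_N$. The claims follow from $\sum_{\ell<h}\delta_\ell^{-3}=O(h^7)$ and $\tau_N\le T^*$. ∎

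Now let the master and the workers occupy the nodes of a cubic grid of fixed dimension $d\ge2$, and let each delay be twice the number of hops. Then $\tau_j=\Theta(j^{1/d})$, so A2 holds with $\alpha=\beta=1/d$.

**Corollary 4.2.** *Under C1, the time $T^*$ on this grid is given by (2), with constants depending only on $d$. If $d=2$ and $\kappa\Lambda\le N\le\kappa^{3/2}\Lambda$, then*

$$T^*=\Theta\big(\kappa^{3/4}\ln^{3/2}(1/\varepsilon)\big).$$

*Proof.* Since $K\le N$, we have $\tau(K)=\Theta(K^{1/d})$, and Theorem 4.1(i) gives (2). In the stated range $\Lambda\sqrt N\le K^{3/2}$, so the first term of (2) dominates. ∎

**Remark.** Suppose the method of [3] is run on this network and waits for all active workers at each exchange. Its choice of components is independent of the placement. Each exchange with a nonempty sample therefore takes at least $\tau(N/2)/2=\Omega(N^{1/d})$ time units on average. By Theorem 3.1 with unit delays, a budget of fewer than $K/256$ such exchanges cannot guarantee (3). The product $KN^{1/d}$ should be compared with (2). The saving in (2) comes from assigning the frequent samples to nearby workers. Once this is done, and $\mu$ and $L$ are known, feedback can improve the worst-case time by at most a constant factor.

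## 5 Conclusion

For large strongly convex sums with random placement, we determined the dimension-free time complexity of master-worker methods on grids. Apart from the passes over the whole network, it has the order of the accelerated iteration count $K$ times the delay of the $K$-th nearest worker. No feedback rule improves on this order, and a predetermined nonmonotone schedule of sample sizes attains it.

Three questions remain open. For $N<\kappa\ln(1/\varepsilon)$ the upper bound (7) is still valid, but we have not proved a matching lower bound. The hard problems have exponential dimension, and we make no optimality claim for moderate $n$, where reusing samples as in [6, 7] may help. Finally, the lower bound does not cover decentralized methods in which workers generate their own iterates.
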